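\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ch}{\mathcal{C}}

\begin{document}

\begin{center}
{\large\bf On the order optimality of adaptively discretized semiiterative
methods with the discrepancy principle: a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of Erb and Semenova on semiiterative
methods with an adaptive hyperbolic cross discretization and the discrepancy
principle. For operators of finite smoothness, methods of qualification
$\mu_0\ge2$ and a noise level below the norm of the exact data, the scheme is
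order optimal under H\"older source conditions with exponent
$0<\mu\le\mu_0-1$. The admissible parameters are unchanged, and the error
constant is smaller than the one which the original argument yields.
\end{abstract}

\section{Introduction}

A projection method for a linear ill-posed equation should use few inner
products and still attain the optimal order of accuracy. Rectangular Galerkin
schemes were analysed from this point of view by R.~Plato and G.~M. Vainikko
\cite{PV}, and S.~V. Pereverzev \cite{P} replaced the rectangle by a hyperbolic
cross. An adaptive choice of the cross was proposed in \cite{MPRS} for the
Tikhonov--Phillips method and in \cite{SV} for the $1$-method. W.~Erb and
E.~V. Semenova \cite{ES} extended this strategy to all semiiterative methods of
qualification $\mu_0\ge2$. Their main result, \cite[Theorem 4.1]{ES}, is an
order optimal error bound for the scheme stopped by the discrepancy principle.
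Its proof rests on five lemmas, a corollary and quoted estimates for the cross.

In this article we shorten the proof. As in \cite{SV,ES}, we compare the
computed iterates with the exact, noise-free ones and finish with an
interpolation inequality. However, instead of estimating the discrepancy
separately before and at the stopping index, we estimate the difference of the
two residual \emph{vectors} once. Then we look at a single index $k_*$, at which
the exact residual first falls below a fixed multiple of the noise level. This
index does not depend on the discretization, and the algorithm cannot pass it on
any level. Termination, the bound for the stopping index and the bound for the
cost all follow from this observation. Besides the spectral theorem, the only
result that we quote is Bernstein's inequality for trigonometric polynomials.

The proof also settles two points which are left open in \cite{ES}. First,
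scalar Lipschitz estimates are applied there to operators that need not commute,
a step which is not valid for general functions (see \cite{AP}). For polynomials
it is supplied by the Markov inequality of Y.~Sarantopoulos \cite{Sar}, whose
short proof we include. Second, bounds on $[0,1]$ are used there on the spectrum
of $A_n^*A_n$, where $A_n$ is the discretized operator. This requires
$\|A_n\|\le1$, which does not follow from the hypotheses. Our theorem does not
assume it.

Sections \ref{sec-markov} and \ref{sec-cross} contain one lemma each, on
polynomials and on the cross. The main result, Theorem \ref{thm}, is in Section
\ref{sec-main}. At that point the proof is complete in the case $\|A_n\|\le1$
treated in \cite{ES}, and Section \ref{sec-large} adds the remaining case.
Remark \ref{rem-bal} explains why we do not reprove the companion statement of
\cite{ES} on the balancing principle.

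\subsection{Preliminaries}

Let $X$ be a Hilbert space with orthonormal basis $\{e_i\}_{i\ge1}$, and let
$P_m$ be the orthoprojector onto the span of $e_1,\dots,e_m$. For $r>0$, the
class $\mathcal H^r$ consists of the compact operators $A:X\to X$ with
\[
\|A\|\le1,\qquad \|(I-P_m)A\|\le m^{-r},\qquad \|A(I-P_m)\|\le m^{-r}
\qquad(m\ge1).
\]
We seek the minimal norm solution $x^\dag$ of $Ax=f$ from data $f_\delta$ with
$\|f-f_\delta\|\le\delta$, $\delta>0$. With $|A|=(A^*A)^{1/2}$, the source
condition is
\[
x^\dag\in M_{\mu,\rho}(A)=\{|A|^\mu v:\ \|v\|\le\rho\},
\]
where $\rho$ is known and $\mu>0$ is not. It implies
$\|f\|\le\|x^\dag\|\le\rho$.

\section{Semiiterative methods and the Markov inequality}\label{sec-markov}

A semiiterative method has the exact iterates $x_k=g_k(A^*A)A^*f$, $k\ge1$,
where $r_k(\lambda)=1-\lambda g_k(\lambda)$ is a real polynomial of degree at
most $k$ (see \cite{Hanke}). It has qualification $\mu_0$ if there are constants
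$\kappa_0\ge1$ and $\kappa_\mu>0$ such that, for $k\ge1$ and $\lambda\in[0,1]$,
\begin{equation}\label{qual}
|r_k(\lambda)|\le\kappa_0,\qquad
\lambda^{\mu/2}|r_k(\lambda)|\le\kappa_\mu(k+1)^{-\mu}\quad(0<\mu\le\mu_0).
\end{equation}
We assume $\mu_0\ge2$ throughout and put
$\Lambda=(\kappa_0\kappa_2+\kappa_0^2/2)^{1/2}$.

The next lemma is Markov's inequality on the unit ball of the space of
self-adjoint operators. The inscribed ellipse in its proof is due to
Sarantopoulos \cite{Sar} (see also \cite{Harris}), and the interpolation step is
classical. The second bound is needed only in Section \ref{sec-large}.

\begin{lemma}\label{lem-markov}
Let $p$ be a real polynomial of degree at most $m$ with $|p|\le M$ on $[0,1]$.
Let $S,T$ be self-adjoint, $0\le T\le I$ and $\|S-T\|\le\eta$. Then
\[
\|p(S)-p(T)\|\le
\begin{cases}
2Mm^2\eta&\text{if }0\le S\le I,\\
2M\sinh^2(m\sqrt\eta)&\text{in any case.}
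\end{cases}
\]
\end{lemma}

\noindent{\bf Proof.}
We may take $M=1$. Fix a unit vector $x$ and put
$F(H)=\bigl(p(\frac{I+H}2)x,x\bigr)$ for self-adjoint $H$, so that $|F|\le1$ on
the unit ball. For $H,Z$ in this ball, the directional derivative $u(t)=F'(tH)Z$
is a polynomial in $t$ of degree less than $m$. If $|t|<1$, the ellipse
$t\cos\varphi\,H+\sqrt{1-t^2}\sin\varphi\,Z$ lies in the ball, and on it $F$ is
a trigonometric polynomial in $\varphi$ of degree at most $m$, bounded by $1$.
By Bernstein's inequality its derivative is bounded by $m$. At $\varphi=0$ this
reads $\sqrt{1-t^2}\,|u(t)|\le m$.

Hence $|u(t_i)|\le m/\sqrt{1-t_i^2}=|\Ch_m'(t_i)|$ at the zeros $t_i$ of the
Chebyshev polynomial $\Ch_m(\cos\varphi)=\cos m\varphi$. Lagrange interpolation
at these zeros gives
\[
|u(t)|\le\sum_{i=1}^m\frac{\Ch_m(t)}{t-t_i}=\Ch_m'(t)\qquad(t\ge1).
\]
Thus $\|F'(H)\|\le\Ch_m'(t)$ whenever $t\ge\max\{1,\|H\|\}$. We integrate along
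$H_\theta=2T-I+2\theta(S-T)$, $0\le\theta\le1$. If $0\le S\le I$, then
$\|H_\theta\|\le1$ and $|F(H_1)-F(H_0)|\le2\eta\,\Ch_m'(1)=2m^2\eta$. In any case
$\|H_\theta\|\le1+2\theta\eta$, which gives the bound
$\Ch_m(1+2\eta)-1\le\cosh(2m\sqrt\eta)-1=2\sinh^2(m\sqrt\eta)$. It remains to
take the supremum over $x$. \qed

\medskip
The scalar case $p=r_k$, $S=\lambda$, $T=0$ and the identity
$\lambda g_k^2=(1-r_k)g_k$ yield the familiar bounds
\begin{equation}\label{g}
|g_k(\lambda)|\le2\kappa_0k^2,\qquad
\sqrt\lambda\,|g_k(\lambda)|\le2\kappa_0k\qquad(0\le\lambda\le1).
\end{equation}

\section{Discretization on the hyperbolic cross}\label{sec-cross}

Let $Q_0=P_1$ and $Q_j=P_{2^j}-P_{2^{j-1}}$ for $j\ge1$. On the level $n\ge1$,
the discretized operator and the computed iterates are
\[
A_n=\sum_{i+j\le2n}Q_jAQ_i=\sum_{j=0}^{2n}Q_jAP_{2^{2n-j}},\qquad
x_{n,k}^\delta=g_k(A_n^*A_n)A_n^*f_\delta .
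\]
The algorithm measures the discretization error by
$\eps_n=(1+2^{r+3})\,n\,2^{-2rn}$. Estimates of this order are due to
S.~G. Solodky (see \cite[Section 3]{ES}). A direct calculation gives them with a
smaller constant.

\begin{lemma}\label{lem-cross}
For $A\in\mathcal H^r$, the norms of $A^*A-A_n^*A_n$, $AA^*-A_nA_n^*$ and
$A_n^*(A-A_n)$ are at most
\[
\eta_n:=\bigl(\tfrac76(1+2^rn)+n\bigr)2^{-2rn}\le\tfrac38\eps_n .
\]
\end{lemma}

\noindent{\bf Proof.}
Put $h=2^{-2rn}$, $M_j=Q_jA$, $\Pi_j=P_{2^{2n-j}}$ and
$a_j=\|M_j\|\,\|M_j(I-\Pi_j)\|$. The definition of $\mathcal H^r$ gives
\[
a_0\le h,\qquad a_j\le2^rh\quad(1\le j\le n),\qquad
a_j\le\|M_j\|^2\le h\quad(n<j\le2n).
\]
So $A_n^*(A-A_n)=\sum_j\Pi_jM_j^*M_j(I-\Pi_j)$ has norm at most
$\sum_ja_j\le\eta_n$. For a unit vector $x$,
\[
\|Ax\|^2-\|A_nx\|^2=\sum_{j=0}^n\bigl(\|M_jx\|^2-\|M_j\Pi_jx\|^2\bigr)
+\|(I-P_{2^n})Ax\|^2-\sum_{j=n+1}^{2n}\|M_j\Pi_jx\|^2 .
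\]
The $j$-th bracket has modulus at most
$a_j\|x-\Pi_jx\|\,\|x+\Pi_jx\|=a_j\sqrt{t(4-3t)}\le\frac76a_j$, where
$t=\|x-\Pi_jx\|^2$. The last two terms are a difference of two numbers in
$[0,nh]$. Thus $\|A^*A-A_n^*A_n\|\le\eta_n$. The same holds for
$A^*\in\mathcal H^r$, and $(A^*)_n=A_n^*$. Finally, $\eta_n\le\frac38\eps_n$
amounts to $28+15n\le44\cdot2^rn$, which is true. \qed

\section{Adaptive regularization with the discrepancy principle}\label{sec-main}

For $\gamma>0$ we write
\[
\tau_0=\kappa_0+\Lambda\gamma
=\kappa_0\Bigl(1+\gamma\sqrt{\tfrac12+\tfrac{\kappa_2}{\kappa_0}}\Bigr),\qquad
\tau_1=\kappa_0+\tfrac23\Lambda\gamma .
\]
The following scheme is Algorithm 1 of \cite{ES}.

\begin{algo}\label{alg}
Fix $\gamma>0$, $\tau>\tau_0$ and a starting level $n$ with
$\eps_n<\gamma\delta/(2\rho)$.
\begin{enumerate}
\item Let $K_n\ge0$ be the largest integer with
$K_n\eps_n<\gamma\delta/(2\rho)$.
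\item Compute $x_{n,k}^\delta$ for $k=1,\dots,K_n$. At the first $k$ with
\begin{equation}\label{test}
\|A_nx_{n,k}^\delta-P_{2^{2n}}f_\delta\|\le\tau\delta,
\end{equation}
stop and return $K=k$, $n$ and $x_{n,K}^\delta$.
\item If there is no such $k$, replace $n$ by $n+1$ and go to step 1.
\end{enumerate}
\end{algo}

The exact residual is $f-Ax_k=r_k(AA^*)f$, and the computed one is
$y_{n,k}:=f_\delta-A_nx_{n,k}^\delta=r_k(A_nA_n^*)f_\delta$. All that we need to
know about noise and discretization in the iteration is the following
comparison.

\begin{lemma}\label{lem-comp}
Let $A\in\mathcal H^r$, $\|x^\dag\|\le\rho$, $\delta\le\rho$ and
$1\le k\le K_n$. Suppose that $k=1$ or $k\gamma\delta<3\rho$. Then
\[
{\rm(a)}\quad\|x_{n,k}^\delta-x_k\|\le2\kappa_0(1+\gamma)k\delta,\qquad\quad
{\rm(b)}\quad\|y_{n,k}-(f-Ax_k)\|\le\tau_1\delta .
\]
\end{lemma}

\noindent{\bf Proof.}
We abbreviate $B=A_n$, $S=BB^*$, $T=AA^*$, $\xi=f_\delta-f$, $\eta=\eta_n$ and
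$q(\lambda)=\lambda r_k(\lambda)$. By Lemma \ref{lem-cross},
$k\eta\rho\le\frac3{16}\gamma\delta$. With $D=r_k(S)-r_k(T)$ and
$D'=r_k(B^*B)-r_k(A^*A)$ we have
\begin{gather}
x_{n,k}^\delta-x_k=g_k(B^*B)B^*\xi+g_k(B^*B)B^*(A-B)x^\dag-D'x^\dag,
\label{ida}\\
y_{n,k}-(f-Ax_k)=r_k(S)\xi+DAx^\dag,\label{idb}\\
DT=q(S)-q(T)-r_k(S)(S-T),\qquad\|DA\|^2=\|DTD\|\le\|D\|\,\|DT\| .\label{idc}
\end{gather}
(The last step is the operator form of the product argument in
\cite[Lemma 2.2]{ES}.)

Let $\|B\|\le1$; the other case is treated in Section \ref{sec-large}. Lemma
\ref{lem-markov}, applied to $r_k$ and to $q$, gives
$\|D\|,\|D'\|\le2\kappa_0k^2\eta$ and $\|DT\|\le(2\kappa_2+\kappa_0)\eta$. Hence
$\|DA\|\le2\Lambda k\eta$, and \eqref{idb} has norm at most
$\kappa_0\delta+2\Lambda k\eta\rho\le\tau_1\delta$. By \eqref{g}, the norm of
\eqref{ida} is at most
$2\kappa_0k\delta+4\kappa_0k^2\eta\rho\le2\kappa_0(1+\gamma)k\delta$. \qed

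\begin{theorem}\label{thm}
Let $A\in\mathcal H^r$, $\delta<\|f\|$, $\mu_0\ge2$ and
$x^\dag\in M_{\mu,\rho}(A)$ with $0<\mu\le\mu_0-1$. Then Algorithm \ref{alg}
terminates with $K\le c\,(\rho/\delta)^{\frac1{\mu+1}}$, and
\[
\|x^\dag-x_{n,K}^\delta\|\le C\rho^{\frac1{\mu+1}}\delta^{\frac\mu{\mu+1}},
\]
where
\[
c=\max\Bigl\{\Bigl(\frac{\kappa_{\mu+1}}{\tau-\tau_1}\Bigr)^{\frac1{\mu+1}},
1\Bigr\},\qquad
C=\kappa_0^{\frac1{\mu+1}}(\tau+\tau_0+1)^{\frac\mu{\mu+1}}
+2\kappa_0(1+\gamma)c .
\]
In particular, it is an order optimal regularization method on
$M_{\mu,\rho}(A)$.
\end{theorem}

\noindent{\bf Proof.}
Write $x^\dag=|A|^\mu v$ with $\|v\|\le\rho$, and put $d_k=\|f-Ax_k\|$. By
\eqref{qual} and $\lambda r_k^2\le\kappa_0\kappa_2(k+1)^{-2}$,
\begin{equation}\label{dk}
d_k=\||A|^{\mu+1}r_k(A^*A)v\|\le\frac{\kappa_{\mu+1}\rho}{(k+1)^{\mu+1}},
\qquad d_k\le\frac{\Lambda\rho}{k+1}.
\end{equation}
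Let $k_*$ be the least $k\ge1$ with $d_k\le(\tau-\tau_1)\delta$. Either $k_*=1$,
or \eqref{dk} applies to $d_{k_*-1}>(\tau-\tau_1)\delta$. Since $\delta<\rho$
and $\tau-\tau_1>\Lambda\gamma/3$, we obtain
\[
k_*\le c\,(\rho/\delta)^{\frac1{\mu+1}},\qquad\text{and}\qquad
k_*=1\ \text{ or }\ k_*\gamma\delta<3\rho .
\]
So Lemma \ref{lem-comp} holds on every level for all $k\le\min\{k_*,K_n\}$.

Let $P=P_{2^{2n}}$. As $PA_n=A_n$, the left side of \eqref{test} is
$\|Py_{n,k}\|$. On a level with $K_n\ge k_*$, estimate (b) gives
$\|y_{n,k_*}\|\le d_{k_*}+\tau_1\delta\le\tau\delta$, so that $k_*$ passes the
test. On any other level only indices below $k_*$ are tried. Since
$K_n\to\infty$, the algorithm terminates, and $K\le k_*$.

On the final level,
$\|(I-P)y_{n,K}\|=\|(I-P)f_\delta\|\le\delta+2^{-2rn}\rho
\le(1+\frac\gamma{18})\delta$. We use (b) in the other direction, together with
$\Lambda\ge1/\sqrt2$:
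\[
d_K\le\|y_{n,K}\|+\tau_1\delta\le(\tau+1+\tfrac\gamma{18}+\tau_1)\delta
\le(\tau+\tau_0+1)\delta .
\]
Finally, $x^\dag-x_K=|A|^\mu w$ with $w=r_K(A^*A)v$, where
$\|w\|\le\kappa_0\rho$ and $\||A|^{\mu+1}w\|=d_K$. H\"older's inequality for the
spectral measure of $|A|$ and estimate (a) give
\[
\|x^\dag-x_{n,K}^\delta\|
\le(\kappa_0\rho)^{\frac1{\mu+1}}d_K^{\frac\mu{\mu+1}}
+2\kappa_0(1+\gamma)k_*\delta
\le C\rho^{\frac1{\mu+1}}\delta^{\frac\mu{\mu+1}} .
\]
\qed

\begin{remark}
The constant of \cite[Theorem 4.1]{ES} arises from $C$ if we increase $\tau_0+1$
to $\tau_0+2+\gamma/(2n)$ and, in $c$, increase $\tau_1$ to $\tau_0$. Here we
correct a misprint: the formula for $c_2$ in \cite[Lemma 4.5]{ES} shows
$\kappa_\mu$, while the inequality from which it is derived has
$\kappa_{\mu+1}$. Unlike that constant, $C$ stays bounded as $\tau$ decreases to
$\tau_0$.
\end{remark}

\begin{remark}
If the final level $n$ is not the starting level, then $K_{n-1}<k_*$, and so
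$\eps_{n-1}\ge\frac\gamma{2c}(\delta/\rho)^{\frac{\mu+2}{\mu+1}}$. Hence
$n=O(1+\ln\frac\rho\delta)$, and the number $2^{2n}(n+1)$ of inner products in
$A_n$ is
$O\bigl((\frac\rho\delta)^{\frac{\mu+2}{r(\mu+1)}}
(1+\ln\frac\rho\delta)^{1+\frac1r}\bigr)$. This is the order of the cost in
\cite[Theorem 4.2]{ES}.
\end{remark}

\begin{remark}
If only $\|x^\dag\|\le\rho$ is known, the scheme still converges as
$\delta\to0$. Indeed, the operators $(k+1)Ar_k(A^*A)$ are bounded by $\Lambda$
and tend to zero on the range of $|A|$, whose closure contains $x^\dag$. So
$(k+1)d_k\to0$, which implies $k_*\delta\to0$. The bounds $K\le k_*$ and
$d_K=O(\delta)$ remain valid. It now suffices to combine (a) with
$\|x^\dag-x_K\|\le\kappa_0\|\chi_{[0,\alpha]}(A^*A)x^\dag\|+\alpha^{-1/2}d_K$
and to let first $\delta$ and then $\alpha$ tend to zero.
\end{remark}

\begin{remark}\label{rem-bal}
In \cite[Theorem 4.3]{ES} the same rate is stated for a balancing rule, which
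stops on the first level where some $x_{n,k}^\delta$, $k\le K_n$, is close to
the later iterates computed on that level. For $0<\mu<1$ that statement fails.
Take $Ae_i=i^{-1}e_i$, $r=\rho=1$ and $\delta=4\eps_n/\gamma$, so that $n$ is
the lowest admissible starting level. Let $x^\dag=i^{-\mu}e_i$ with $i=2^n+1$,
and let $f_\delta=f$. Then $A_n^*f_\delta=0$, all iterates vanish, and the rule
returns $0$. The error $(2^n+1)^{-\mu}$ is not
$O(\delta^{\mu/(\mu+1)})$ as $n\to\infty$, because $\delta\asymp n4^{-n}$.
\end{remark}

\section{Discretized operators of norm greater than one}\label{sec-large}

Truncation to the cross can increase the norm. For instance, let $r=1/10$, let
$A$ act on the span of $e_1,e_3$ as
$2^{-r-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, and let
$Ae_2=0$ and $Ae_i=i^{-r}e_i$ for $i\ge4$. Then $A\in\mathcal H^r$, but $A_1$
omits the entry $-1$, and $\|A_1\|=2^{-r-3/2}(1+\sqrt5)>1$. We therefore prove
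Lemma \ref{lem-comp} without any bound on $\|B\|$. We keep its notation and the
relations \eqref{ida}--\eqref{idc}.

\medskip
\noindent{\bf The case $k=1$.}
Here $g_1=g$ is a constant. By \eqref{qual} and the Cauchy--Schwarz inequality,
$|g|\le1+|r_1(1)|\le\kappa_0+\frac12\sqrt{\kappa_0\kappa_2}\le\frac32\Lambda$.
The vector in (b) equals $r_1(T)\xi-g(S-T)f_\delta$, and $\|f_\delta\|\le2\rho$.
Its norm is thus at most $\kappa_0\delta+3\Lambda\eta\rho\le\tau_1\delta$. Since
$|g|\le2\kappa_0$ and $\|B\|\le1+\eta$, the norm of \eqref{ida} is at most
$2\kappa_0(\delta+3\eta\rho)\le2\kappa_0(1+\gamma)\delta$.

\medskip
\noindent{\bf The case $k\ge2$, $k\gamma\delta<3\rho$.}
Now $k^2\eps_n<k\gamma\delta/(2\rho)<\frac32$. In particular $\eps_n<\frac12$,
so $2^{2rn}>18$ and $2n(2^r-1)\ge\ln2^{2rn}>2.8$. Hence
$14+9n\le10\cdot2^rn$, which is equivalent to $\eta\le\eps_n/4$. It follows that
\[
k\eta\rho\le\tfrac18\gamma\delta,\qquad k^2\eta\le\tfrac38,\qquad
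(k+1)^2\eta\le\tfrac{27}{32},\qquad\eta\le\tfrac3{32}.
\]
The increasing function $t^{-1}\sinh^2\sqrt t$ equals $1.131\ldots<\frac76$ at
$t=\frac38$ and $1.314\ldots<\frac43$ at $t=\frac{27}{32}$. So the second bound
of Lemma \ref{lem-markov} gives
\[
\|D\|,\|D'\|\le a:=\tfrac73\kappa_0k^2\eta\le\kappa_0,\qquad
\|q(S)-q(T)\|\le b:=\tfrac83\kappa_2\eta .
\]
As $|r_k|\le|q|$ on $[1,\infty)$, we have
$\|r_k(S)\|\le\max\{\kappa_0,\|q(S)\|\}\le\kappa_0+b$. Clearly also
$\|r_k(S)\|\le\kappa_0+a$. By \eqref{idc},
$\|DT\|\le b+(\kappa_0+b)\eta\le(3\kappa_2+\kappa_0)\eta$. Therefore both
$\|DA\|$ and $\min\{a,b\}$ are at most
$\sqrt{a(3\kappa_2+\kappa_0)\eta}\le\sqrt7\,\Lambda k\eta$, and the norm of
\eqref{idb} is at most
\[
\kappa_0\delta+\sqrt7\,\Lambda k\eta(\delta+\rho)
\le\bigl(\kappa_0+\tfrac{\sqrt7}4\Lambda\gamma\bigr)\delta\le\tau_1\delta .
\]
This is (b). At a point $\lambda>1$ of the spectrum of $B^*B$ we have
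\[
\lambda|g_k(\lambda)|=|1-r_k(\lambda)|\le1+\kappa_0+\|D'\|\le3\kappa_0
\le2\kappa_0k ,
\]
so \eqref{g} holds on the whole spectrum. The norm of \eqref{ida} is then at
most $2\kappa_0k\delta+\frac{13}3\kappa_0k^2\eta\rho
\le2\kappa_0(1+\gamma)k\delta$, which is (a). \qed

\end{document}
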